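# The Optimal Order of Structure Preserving Discretizations of 1D Nonlinear Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the highest order at which a chain of lossless port-Hamiltonian elements, each matching the Hamiltonian of a transmission line, can reproduce the boundary outputs of that line. The results concern smooth solutions that start from rest, decomposable and uniformly convex energy densities that do not depend on position, and uniformly regular elements that represent constants. With $2k$ states per element, the optimal order is $2k+2$. In particular, the four-state element of van Huijgevoort, Weiland and Zwart attains order six for suitable shape functions, and no mesh or combination of such elements gives a higher order. Without direct feedthrough, the optimal order with four states is four. With feedthrough, four states suffice for every order on the linear line.

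## 1. Introduction

A structure preserving discretization replaces a distributed parameter system by a network of small components that exchange power without loss. An exact power balance does not, however, say how well the network reproduces the behavior at the ports. This behavior is what matters once the model is connected to a controller or to another system.

Mixed elements with two states were introduced in [2], and pseudo-spectral elements of larger dimension in [3]. Van Huijgevoort, Weiland and Zwart [1] use a fictitious interior point to obtain a four-state element that inherits the Dirac structure and matches any decomposable nonlinear Hamiltonian. They leave the shape functions free, and they leave convergence open.

The usual benchmark for $2k$ states per element is the order $2k$ of Gauss collocation [4]. With $k$ unknowns per variable, discontinuous Galerkin traces are known to reach order $2k-1$, see e.g. [5]. For linear waves on uniform meshes, tuning one parameter raises the order of the dispersion relation to $2k+2$ [6, 7]. The latter results do not concern boundary outputs or nonlinear media, and none of these results limits what other elements can achieve.

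This paper finds the following optimal orders, for the solutions specified in Section 2 and the regular elements specified in Section 3.

| States per element | Linear line | All admissible Hamiltonians |
|---|---|---|
| $2$ | $4$ | $4$ |
| $4$, no feedthrough | $4$ | $4$ |
| $4$ | unbounded | $6$ |
| $2k$, with $k\ge2$ | unbounded | $2k+2$ |

The shape functions proposed in [1] give order at most two. The lower bounds on the error allow (i) arbitrary meshes, (ii) different elements in all cells, (iii) a new design for every number of cells and (iv) designs tailored to the Hamiltonian.

The construction samples the two energy variables at mirrored nodes and orients eight consecutive elements by the Prouhet–Thue–Morse signs [10]. The lower bound uses positivity to turn accuracy conditions into sums of squares. This idea underlies Hairer's barrier for algebraically stable diagonally implicit Runge–Kutta methods [8]; see [9] for splitting methods. Such barriers concern a fixed formula that is repeated. Here there is no repeated formula, errors of distant elements may cancel, and only the two ends of the line are observed. The technical step is therefore to recover interior accuracy from the nonlinear interaction of pulses, and then to control the errors that elements pass to their neighbors.

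Section 2 formulates the problem and Section 3 describes the elements. Section 4 gives the constructions and Section 5 the lower bounds. Section 6 applies the results to the element of [1], and Section 7 concludes. Two analytic proofs are deferred to the appendices.

## 2. Problem formulation

On $Z=[0,1]$, consider the system

$$
\partial_tp=-\partial_zV,\qquad \partial_tq=-\partial_zI,\qquad I=\mathcal H_p'(p),\qquad V=\mathcal H_q'(q). \tag{1}
$$

Write $x=(p,q)$ and $e=(I,V)=\mathcal H'(x)$. The input and output are

$$
u=(I(t,1),V(t,0)),\qquad y=(-V(t,1),I(t,0)).
$$

The Hamiltonian $H=\int_Z(\mathcal H_p(p)+\mathcal H_q(q))$ is called *admissible* if both densities are smooth functions on $\mathbb R$ that vanish at zero together with their first derivatives, and whose second derivatives have a positive lower bound. The *linear line* has $\mathcal H_p(s)=\mathcal H_q(s)=s^2/2$. The *quartic line* has $\mathcal H_p(s)=\mathcal H_q(s)=s^2/2+s^4/4$.

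As in [1], an aggregated model $\Sigma_N$ is an interconnection of $N$ elements on a partition of $Z$. Each element meets two requirements.

- **Requirement 1.** Its Dirac structure contains the projection of the Stokes–Dirac structure of (1) on its cell.
- **Requirement 2.** Its Hamiltonian is the restriction of the Hamiltonian on that cell to its state space.

Fix $T\ge9$. Let $\mathcal S(m,R)$ be the set of smooth solutions of (1) on $[0,T]\times Z$ that vanish near $t=0$ and satisfy $\|x\|_{C^m}\le R$. Apply the input of such a solution to $\Sigma_N$, initially at rest, and call the output $y_N$. Define

$$
\operatorname{err}(\Sigma_N)=\sup_{x\in\mathcal S(m,R)}\ \max_{0\le t\le T}|y_N(t)-y(t)|.
$$

A family of models has *order* $r$ if this error is $O(N^{-r})$ for some $m$ and some $R>0$. The problem is to find the largest order for a given number of states per element.

## 3. Port-Hamiltonian elements in state space coordinates

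Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and numbers are identified with constant functions.

### 3.1 Component systems

**Definition 1.** An *element with $2k$ states* on $[a,b]$ consists of two $k$-dimensional spaces $X^p,X^q\subset L^\infty(a,b)$ that contain the constants, and an invertible linear map $K:X^p\to X^q$. With $\hat Kg:=\int_a^bg-K^*g$, its equations for $p\in X^p$ and $q\in X^q$ are

$$
\begin{aligned}
\Pi^q\mathcal H_q'(q)&=V_a-K\dot p,&\qquad V_b&=V_a-\textstyle\int_a^b\dot p,\\
\Pi^p\mathcal H_p'(p)&=I_a-\hat K\dot q,& I_b&=I_a-\textstyle\int_a^b\dot q,
\end{aligned}\tag{2}
$$

where $\Pi^p,\Pi^q$ are the orthogonal projections.

The projected efforts are the gradients of the restricted Hamiltonian, so Requirement 2 holds. The power balance follows from

$$
\langle Kf,g\rangle+\langle f,\hat Kg\rangle=\textstyle\int f\int g. \tag{3}
$$

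This is also the symplecticity condition for partitioned Runge–Kutta methods [4].

Invertibility of $K$ means that (2) is an explicit state space system with inputs $V_a,I_b$, as in [1]. Its direct feedthrough vanishes exactly when $\int K^{-1}1=1$. If this holds for all elements, the aggregated state evolution matrix is block tridiagonal.

The next result shows that Requirement 1 leads to (2).

**Proposition 1.** *Consider linear maps that act separately on the four distributed variables, send the flows onto $X^p,X^q$, send the efforts into these spaces, and leave constant efforts and boundary values unchanged. If the image of the Stokes–Dirac structure lies in a Dirac structure, then that structure is given by the linear relations in (2) for some $K$. Every linear $K$ arises in this way.*

*Proof.* In the image, the two flows and $V_a,I_a$ take arbitrary values. A Dirac structure on these variables has dimension $2k+2$, so it equals the image and is parametrized by them. Since constants are preserved, the effort and the end value associated with $f=-\dot p$ have the form $V_a+Kf$ and $V_a+\beta(f)$, with $K,\beta$ linear. The same holds for the other pair. Comparing coefficients in the power balance gives $\beta=\hat\beta=\int$ and (3). Conversely, project the flows orthogonally and map $V$ to $V_a+K\Pi^pV'$ and $I$ to $I_a+\hat K\Pi^qI'$. ∎

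### 3.2 Interconnection

Let $Z_i=[a_i,b_i]$ be the cells, of lengths $h_i$, with maps $K_i$. Equating $V$ and $I$ at common end points gives (2) on $Z$, with the direct sums of the local spaces and

$$
(Kf)|_{Z_i}=\int_0^{a_i}f+K_i(f|_{Z_i}).
$$

The same formula holds for $\hat K$. Hence $\Sigma_N$ reads

$$
\Pi\mathcal H'(x_N)+\mathcal K\dot x_N=u,\qquad y_N-y=\frac{d}{dt}\int_Z(x_N-x), \tag{4}
$$

where $\mathcal K(f,g)=(-K^*g,Kf)$ is skew-adjoint and invertible. Solutions exist on $[0,T]$, because $H$ is coercive and $H(x_N)-\langle u,x_N\rangle$ has derivative $-\langle\dot u,x_N\rangle$.

**Definition 2.** The model is *$\Lambda$-regular* if, on every cell, $\|K_i\|\le\Lambda h_i$ and $\|f\|_\infty\le\Lambda h_i^{-1/2}\|f\|$ for all $f\in X_i^p\cup X_i^q$.

Rescaled copies of finitely many reference elements are regular on every mesh. Neither mesh ratios nor $K_i^{-1}$ are restricted. Regularity gives uniform bounds for $\Pi$ on $L^\infty$, and for $K,\hat K,\mathcal K$ from $L^2$ to $L^\infty$.

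## 4. Discretizations of optimal order

In this section each local space consists of all step functions on a partition of its cell, so $\Pi$ can be omitted from (4).

### 4.1 Consistency of a block

A *block* is a group of consecutive elements covering an interval $B=[a,a+L]$. Its operators $K,\hat K$ have norm $O(L)$ on $L^\infty$. Let $g=(\mathcal H')^{-1}$. Given a solution of (1), define

$$
e^0=e(t,a),\qquad f^n=\partial_tg(e^n),\qquad e^{n+1}=e(t,a)-(\hat Kf^n_q,\ Kf^n_p). \tag{5}
$$

Estimates for these functions are meant in the maximum norm and include the finitely many time derivatives that are needed. They are uniform on $\mathcal S(m,R)$ if $m$ is large enough in terms of the order considered.

Each step of (5) gains a factor $L$ in differences. Thus $e^{n+1}-e^n=O(L^{n+1})$, and a change of $O(L)$ in $e^0$ changes $f^n$ by $O(L^{n+1})$. The block is *consistent of order $r$* if

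$$
\int_B(f^r-\partial_tx)=O(L^{r+1}).
$$

**Proposition 2.** *Let a $\Lambda$-regular model with step function spaces consist of blocks of length at most $L$ that are uniformly consistent of order $r$. Then $\operatorname{err}(\Sigma_N)=O(L^r)$ as $L\to0$.*

The proof is given in Appendix A.

### 4.2 Dirac structure of the component systems

Let $P_j$ be the orthonormal Legendre polynomials on $[-1,1]$, and let $\theta=\pm1$. The polynomial $P_k+\theta P_{k-1}$ has $k$ simple zeros in $(-1,1)$, as its signs at $\pm1$ and at the zeros of $P_k$ show. Let $Q_\theta$ be the interpolatory quadrature rule at these nodes. It has three properties.

1. By orthogonality, it is exact up to degree $2k-2$. Applying it to the squared Lagrange polynomials shows that its weights are positive.
2. It is exact for $z^{2k}$. Indeed, the even polynomial $P_k^2-P_{k-1}^2$ vanishes at the nodes and has integral zero.
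3. Its mirror image is $Q_{-\theta}$, so its errors on odd powers change sign with $\theta$.

Divide $[-1,1]$ into $k$ intervals whose lengths are the weights of $Q_\theta$, in the order of the nodes. Let $X^q$ be the corresponding step functions, and let $\zeta\in X^q$ take the nodes as its values. Define $X^p$ and $\hat\zeta$ likewise from $Q_{-\theta}$. The *element of sign $\theta$* is given by

$$
K\varphi(\hat\zeta)=\int_{-1}^{\zeta}\varphi\qquad\text{for polynomials with }\deg\varphi<k.
$$

This map is invertible, since a polynomial of degree at most $k$ that vanishes at $-1$ and at the $k$ nodes is zero.

Let $\varphi,\psi$ have degree less than $k$, and let $\Phi,\Psi$ be their primitives that vanish at $-1$. The products $\Phi\psi$ and $\varphi\Psi$ have the same coefficient of $z^{2k-1}$. Properties 1 and 3 therefore give $Q_\theta[\Phi\psi]+Q_{-\theta}[\varphi\Psi]=\Phi(1)\Psi(1)$. By (3), $\hat K\psi(\zeta)=\int_{-1}^{\hat\zeta}\psi$.

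### 4.3 The aggregated model

Divide a block $B=[a,a+L]$ into eight equal cells and place rescaled elements on them with signs

$$
(\theta_1,\dots,\theta_8)=(+,-,-,+,-,+,+,-). \tag{6}
$$

These signs satisfy $\sum_i\theta_ii^j=0$ for $j=0,1,2$, and $\theta_{9-i}=-\theta_i$. Let $\zeta,\hat\zeta$ now denote the node functions on $B$.

**Proposition 3.** *For polynomials $\varphi,\psi$, the block satisfies*

$$
K\varphi(\hat\zeta)=\int_a^\zeta\varphi,\qquad \hat K\varphi(\zeta)=\int_a^{\hat\zeta}\varphi\qquad(\deg\varphi<k), \tag{7}
$$

$$
\int_B\varphi(\zeta)=\int_B\varphi(\hat\zeta)=\int_B\varphi\qquad(\deg\varphi\le2k+1), \tag{8}
$$

$$
\langle K\varphi(\hat\zeta),\psi(\zeta)\rangle=\int_B\psi(z)\Big(\int_a^z\varphi\Big)dz\qquad(\deg\varphi+\deg\psi\le2k). \tag{9}
$$

*Identity (9) also holds with hatted and unhatted symbols exchanged.*

*Proof.* Identity (7) follows from the definition and property 1. For (8), properties 1–3 show that the error on cell $i$, with center $c_i$, is $\theta_i(\alpha\varphi^{(2k-1)}(c_i)+\beta\varphi^{(2k+1)}(c_i))$, with $\alpha,\beta$ independent of $i$. This is $\theta_i$ times a polynomial in $i$ of degree at most two, so the errors sum to zero.

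If $\deg\varphi<k$, then (9) follows from (7) and (8). If $\deg\psi<k$, apply (3) first. After centering $B$ at zero, only the case $\varphi=\psi=z^k$ remains. The reflection $Jf(z)=f(-z)$ preserves both spaces and satisfies $J\zeta=-\zeta$, $J\hat\zeta=-\hat\zeta$ and $JKJ=\int_B-K$. Consequently $2\langle K\hat\zeta^k,\zeta^k\rangle=(\int_Bz^k)^2$, which is (9). Reversing all signs gives the last assertion. ∎

**Theorem 1.** *Partition $Z$ arbitrarily into blocks of length at most $L$. For $m$ large enough in terms of $k$ or $n$, and for every $R$, the following hold as $L\to0$.*

*(a) The blocks (6) give $\operatorname{err}(\Sigma_N)=O(L^{2k+2})$ for every admissible Hamiltonian.*

*(b) There are blocks of eight four-state elements without feedthrough that give $\operatorname{err}(\Sigma_N)=O(L^4)$ for every admissible Hamiltonian.*

*(c) For each $n\ge1$ there are blocks of $n$ four-state elements that give $\operatorname{err}(\Sigma_N)=O(L^{4n})$ for the linear line.*

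*These models are $\Lambda$-regular with $\Lambda$ depending only on $k$ or $n$. In (a) and (b), the shape functions and Dirac structures do not depend on the Hamiltonian.*

*Proof.* By Proposition 2, it suffices to check consistency for one block of length $L$.

(a) Call a time dependent $\rho\in X^q$ *negligible* if

$$
\rho=O(L^{k+1})\qquad\text{and}\qquad\int_B(\zeta-a)^j\rho=O(L^{2k+3})\quad(j\ge0).
$$

For $X^p$, use $\hat\zeta$. The second condition follows from the first when $j>k$.

Every term of size $O(L^{2k+2})$ is negligible. The property is preserved by time differentiation and, by Taylor expansion, by multiplication with a smooth function of time and the nodes. It is also preserved by $K$. Indeed, $K\rho=O(L^{k+2})$ settles $j\ge k$, while for $j<k$, (3) and (7) show that $K^*(\zeta-a)^j$ is a polynomial in $\hat\zeta-a$ with bounded coefficients. The same holds for $\hat K$.

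The defect $V(t,a)+K\,\partial_zV(t,\hat\zeta)-V(t,\zeta)$ is negligible. Its Taylor term of degree $n$ is $O(L^n)$, vanishes for $n\le k$ by (7), and has zero $j$th moment for $n+j\le2k+1$ by (9). The defect of $I$ is treated likewise.

Start (5) from the sampled effort $(I(t,\hat\zeta),V(t,\zeta))$. If $e^n$ equals this effort plus a negligible term, then linearizing $g$ shows that $f^n$ equals the sampled $\partial_tx$ plus a negligible term. Hence $e^{n+1}$ has the same form as $e^n$. By induction and (8), $\int_B(f^n-\partial_tx)=O(L^{2k+3})$ for $n=2k+2$.

(b) On $[-1,1]$, the elements with $k=1$ have $K=1-d$, where $d=\pm1/\sqrt3$. Enlarge both spaces to the span of $1$ and $\operatorname{sign}z$, and in this basis take

$$
K=\begin{bmatrix}1-d&-L^4\\ L^4&L^8/(1+d)\end{bmatrix}.
$$

This matrix is invertible and $\int_{-1}^1K^{-1}1=1$. If its three small entries are set to zero, (5) becomes the iteration from (a) with $k=1$. Restoring them changes the block operators, and hence the iterates, by $O(L^5)$.

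(c) Let $D(-s)/D(s)=e^{-s}+O(s^{4n+1})$ be the diagonal Padé approximant of degree $2n$, with $D(0)=1$. Then $D'(0)=1/2$, and the zeros of $D$ lie in the open left half-plane [11, Ch. IV]. Thus

$$
D(s)=\prod_{j=1}^n(1+\alpha_js/2+\beta_js^2),\qquad \alpha_j,\beta_j>0,\qquad\sum_j\alpha_j=1.
$$

Give cell $j$ the length $\alpha_jL$, the rescaled spaces and basis from (b), and the map

$$
K_j=L\begin{bmatrix}\alpha_j/2&-\sqrt{\beta_j}\\ \sqrt{\beta_j}&0\end{bmatrix}.
$$

Then $\hat K_j=K_j$, so the waves $V\pm I$ decouple. Solving (2) in formal power series in $s=\partial_t$ shows that the block multiplies them by $D(\mp Ls)/D(\pm Ls)$. The iteration (5) produces the partial sums of these series, while the exact line shifts the time argument by $\mp L$. Taylor's formula gives consistency of order $4n$. ∎

## 5. Limits on the order

In this section $\Sigma_N$ is any $\Lambda$-regular model. No constant depends on $N$, on the mesh, or on the particular elements.

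### 5.1 Discrete polynomials

For a polynomial $\varphi$, define $v(\varphi)\in X^q$ and $w(\varphi)\in X^p$ by $v(0)=w(0)=0$ and

$$
v(\varphi)=\varphi(0)+Kw(\varphi'),\qquad w(\varphi)=\varphi(0)+\hat Kv(\varphi').
$$

These functions are uniformly bounded, and $v(1)=w(1)=1$. Put $\zeta=v(z)$ and $\hat\zeta=w(z)$. By regularity, both differ from $z$ by $O(h_i)$ on $Z_i$.

**Proposition 4.** *Fix $0<\nu<1$ and suppose that $\operatorname{err}(\Sigma_N)\le\varepsilon$, with $\varepsilon>0$ sufficiently small. Put $\delta=\varepsilon$ for the linear line and $\delta=\varepsilon^{1-\nu}$ for the quartic line. In both cases, for fixed polynomials $\varphi,\psi$,*

$$
\langle v(\varphi),v(\psi)\rangle=\int_Z\varphi\psi+O(\delta),\qquad \langle w(\varphi),w(\psi)\rangle=\int_Z\varphi\psi+O(\delta). \tag{10}
$$

*For the quartic line, moreover,*

$$
\|v(\varphi)-\varphi(\zeta)\|^2+\|w(\varphi)-\varphi(\hat\zeta)\|^2=O(\delta). \tag{11}
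$$

The proof is given in Appendix B. By linearity, the estimates are uniform over polynomials of bounded degree with bounded coefficients.

### 5.2 Errors at the internal ports

At a mesh point $a$, the port values of the discrete polynomials are

$$
\ell_a(\varphi)=\varphi(0)+\int_0^aw(\varphi'),\qquad \hat\ell_a(\varphi)=\varphi(0)+\int_0^av(\varphi').
$$

For mesh points $a<b$, (3) gives

$$
\int_a^b\big[v(\varphi)v(\psi')+w(\varphi')w(\psi)\big]=\ell_b(\varphi)\hat\ell_b(\psi)-\ell_a(\varphi)\hat\ell_a(\psi). \tag{12}
$$

The port errors are $\lambda_j(a)=\ell_a((z-a)^j)$ and $\hat\lambda_j(a)=\hat\ell_a((z-a)^j)$ for $j\ge1$. Note that $\lambda_1=\hat\lambda_1=0$.

For a specified center $c$, write $v_j=v((z-c)^j)$ and $w_j=w((z-c)^j)$. With center $a$, with $i,j\ge1$ and $n=i+j$, (12) on $[0,a]$ yields

$$
\frac{i\lambda_n+j\hat\lambda_n}{n}-\lambda_i\hat\lambda_j=\int_0^a\big[j(v_{n-1}-v_iv_{j-1})+i(w_{n-1}-w_{i-1}w_j)\big]. \tag{13}
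$$

The case $i=j=1$ gives $\hat\lambda_2=-\lambda_2$. Define

$$
S=\lambda_3+\hat\lambda_3,\qquad Y=\lambda_3-\hat\lambda_3,\qquad \Gamma_c=v_2^2-v_1v_3+w_2^2-w_1w_3,\qquad W(a)=\int_0^a\Gamma_a,
$$

where the subscript of $\Gamma$ is the center. Let $\Delta$ denote the increment across a cell.

**Proposition 5.** *On a cell $[a,b]$ of length $h$, with its midpoint $c$ as center,*

$$
\Delta W=h\big(\lambda_2(a)^2+\lambda_2(b)^2\big)+\frac{h^2}{8}\Delta S+\int_a^b\Gamma_c, \tag{14}
$$

$$
\Delta\big(W-\tfrac12\lambda_2Y\big)=\frac52\Big[h\big(\lambda_2(a)^2+\lambda_2(b)^2\big)+\int_a^b(v_2^2+w_2^2)-\frac{h^5}{40}\Big]. \tag{15}
$$

*Proof.* Since $\partial_cv_j=-jv_{j-1}$, and likewise for $w_j$, the function $\Gamma_c$ is quadratic in $c$, with

$$
\partial_c\Gamma_c=v_3-v_1v_2+w_3-w_1w_2,\qquad \partial_c^2\Gamma_c=2(v_1^2-v_2+w_1^2-w_2).
$$

Evaluate these derivatives at $c=a$ and integrate over $[0,a]$. The first integral is $2\lambda_2(a)^2$, by case $(2,2)$ of (13) minus the average of cases $(1,3)$ and $(3,1)$. The second is $-S(a)$, by cases $(1,2)$ and $(2,1)$. Therefore

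$$
\int_0^a\Gamma_c=W(a)+2(c-a)\lambda_2(a)^2-\tfrac12(c-a)^2S(a).
$$

Subtracting this from the same formula at $b$ gives (14).

For (15), rescale the cell to $[-1,1]$. Let $\operatorname{av}$ be the mean over the cell, and let a bar denote the mean of the two end values. With $K$ the local map, put

$$
K_0=K-\operatorname{av},\qquad \lambda=\bar\lambda_2,\qquad d=\operatorname{av}w_1=-\operatorname{av}v_1,\qquad \mu=\operatorname{av}v_2,\qquad\hat\mu=\operatorname{av}w_2.
$$

The increments of $\ell$ and $\hat\ell$ on $z^2$ and $z^3$ give

$$
\Delta\lambda_2=4d,\qquad \Delta S=6(\mu+\hat\mu)-4,\qquad\Delta Y=6(\hat\mu-\mu)-12\lambda.
$$

On the cell, $v(\varphi)=\bar\ell(\varphi)+K_0w(\varphi')$ and $w(\varphi)=\bar{\hat\ell}(\varphi)-K_0^*v(\varphi')$. Hence

$$
\begin{aligned}
v_1&=K_01,& v_2&=1+\lambda+2K_0w_1,& v_3&=\bar\lambda_3+6d+3K_0w_2,\\
w_1&=-K_0^*1,& w_2&=1-\lambda-2K_0^*v_1,& w_3&=\bar{\hat\lambda}_3-6d-3K_0^*v_2.
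\end{aligned}\tag{16}
$$

In the means of $v_1v_3$ and $w_1w_3$, move $K_0$ to the other factor and use the middle column of (16). This gives

$$
\operatorname{av}\Gamma_0=\tfrac52\operatorname{av}(v_2^2+w_2^2)-\tfrac32\big[(1+\lambda)\mu+(1-\lambda)\hat\mu\big]+12d^2+d\bar Y.
$$

Insert this in (14) and subtract $\frac12\Delta(\lambda_2Y)=2d\bar Y+\frac12\lambda\Delta Y$. The result is $5G-2$, where

$$
G=2\lambda^2+8d^2+\operatorname{av}(v_2^2+w_2^2).
$$

This is (15) for $h=2$. ∎

### 5.3 What a single element cannot do

**Proposition 6.** *If an element has two states, or has four states and no feedthrough, then $\Delta(W-\frac12\lambda_2Y)\ge c_0h^5$ for an absolute constant $c_0>0$.*

*Proof.* It suffices to bound $G$ below by a constant larger than $2/5$. In bases that start with $1$ and are orthonormal for $\operatorname{av}$, write

$$
K_0=\begin{bmatrix}-d&-\hat\sigma\\ \sigma&\kappa\end{bmatrix}.
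$$

Absence of feedthrough means $\sigma\hat\sigma=(1+d)\kappa$. Two-state elements are covered by $\sigma=\hat\sigma=\kappa=0$. With $s=\sigma^2+\hat\sigma^2$, (16) gives

$$
G=2\lambda^2+2(\lambda+\sigma^2-\hat\sigma^2)^2+8d^2+2(1-s-2d^2)^2+4s(d^2+\kappa^2)+16d\kappa\sigma\hat\sigma.
$$

The first two terms sum to at least $s^2-4\sigma^2\hat\sigma^2$. Therefore

$$
G\ge2(1-s)^2+s^2+12d^2s+4\kappa^2\big[s-(1+d)(1-3d)\big].
$$

If the bracket is nonnegative, then $G\ge2/3$. Otherwise $-1<d<1/3$, and $\tau=s/(1+d)$ satisfies $0\le\tau<4$ and $4\kappa^2\le\tau^2$. Thus

$$
G\ge2(1-s)^2+s\big[(\tau+2d)^2+8d^2\big].
$$

Since $s=(\tau+2d)+d(\tau-2)$, the Cauchy–Schwarz inequality bounds the last bracket below by $2s^2/3$. Hence

$$
G\ge\min_{s\ge0}\big[2(1-s)^2+\tfrac23s^3\big]=\tfrac{22}{3}-4\sqrt3>\tfrac25.\qquad∎
$$

**Proposition 7.** *Let $k\ge2$. There is $\gamma=\gamma(k,\Lambda)>0$ such that every element with at most $2k$ states, on a cell $[a,b]$ of length $h$, has at least one of the following properties.*

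1. *$\displaystyle\sum_{j\le k+1}\int_a^b\big[(v(z^j)-\zeta^j)^2+(w(z^j)-\hat\zeta^j)^2\big]>\gamma^2h^{2k+3}$.*
2. *At an end point, $|\lambda_j|+|\hat\lambda_j|>\gamma h^j$ for some $3\le j\le k+1$.*
3. *At an end point, $|\lambda_2|>\gamma h^2$.*

*Proof.* Suppose that all three fail for some $\gamma\le1$, and use the center $a$. For $j\le k+1$, the functions $v_j,w_j$ differ from $(\zeta-a)^j,(\hat\zeta-a)^j$ by $O(\gamma h^{j+1/2})$ in $L^2(a,b)$. The port values of $(z-a)^j$ differ from its end values by $O(\gamma h^j)$.

Let $\mu_n=h^{-n-1}\int_a^b(\zeta-a)^n$, and define $\hat\mu_n$ likewise. Then (12) gives

$$
j\mu_{i+j-1}+i\hat\mu_{i+j-1}=1+O(\gamma)\qquad(0\le i,j\le k+1,\ i+j\ge1).
$$

For each $0\le n\le2k$, choose $i\ne j$ in this range with $i+j=n+1$. The equations for $(i,j)$ and $(j,i)$ give $\mu_n=1/(n+1)+O(\gamma)$.

The Gram matrix of the $k+1$ functions $h^{-j-1/2}v_j$, $0\le j\le k$, on the cell is therefore within $O(\gamma)$ of the Hilbert matrix. For small $\gamma$ it is nonsingular. This is impossible in a space of dimension at most $k$. ∎

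### 5.4 The lower bounds

**Theorem 2.** *Fix $\Lambda$, $m$, $R>0$ and $T\ge9$, and let $\Sigma_N$ be any $\Lambda$-regular model with $N$ elements.*

*(a) Let $k\ge2$ and $\eta>0$. If every element has at most $2k$ states, then for the quartic line*

$$
\operatorname{err}(\Sigma_N)\ge cN^{-2k-2-\eta}.
$$

*(b) If every element has two states, or has four states and no feedthrough, then for the linear line*

$$
\operatorname{err}(\Sigma_N)\ge cN^{-4}.
$$

*The constant $c>0$ depends only on $\Lambda,m,R,T$ and, in (a), on $k,\eta$.*

*Proof.* We may assume that the error is small. Let $\varepsilon,\delta$ be as in Proposition 4. Put $\bar h=(\sum_ih_i^5)^{1/4}$. Hölder's inequality gives $\bar h\ge1/N$, $\sum h_i^2\le\bar h$ and $\sum h_i^3\le\bar h^2$. Both $W$ and $\lambda_2$ vanish at $0$, and by (10) they are $O(\delta)$ at $1$. Also, $Y(1)$ is bounded.

For (b), sum Proposition 6 over the cells. This gives $c_0\bar h^4\le C\varepsilon$.

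For (a), the right side of (13) is $O(\sqrt\delta)$ by (11). The cases $(1,n-1)$ and $(n-1,1)$ then give

$$
\lambda_n,\ \hat\lambda_n=O(\sqrt\delta)\qquad(3\le n\le k+1) \tag{17}
$$

at all mesh points. By (11) and (17), the cells with property 1 or 2 of Proposition 7 satisfy $\sum h_i^{2k+3}\le C\delta$. By Hölder's inequality, they contribute at most $C\delta^{2/(k+1)}$ to $\bar h^4$.

To treat property 3, let $c$ be the midpoint of a cell and put $\rho_j=v_j-(\zeta-c)^j$. Then

$$
v_2^2-v_1v_3=2(\zeta-c)^2\rho_2+\rho_2^2-(\zeta-c)\rho_3,
$$

and similarly for $w$. Since $|\zeta-c|+|\hat\zeta-c|\le Ch_i$ on $Z_i$, (11) and the Cauchy–Schwarz inequality bound the sum of the integrals in (14) by $C(\delta+\bar h\sqrt\delta)$. By (17), the terms $h_i^2\Delta S$ sum to $O(\bar h\sqrt\delta)$. Summing (14) thus yields

$$
\sum_ih_i\big(\lambda_2(a_i)^2+\lambda_2(b_i)^2\big)\le C(\delta+\bar h\sqrt\delta).
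$$

This bounds the contribution of the cells with property 3. Altogether,

$$
\bar h^4\le C\big(\delta^{2/(k+1)}+\delta+\bar h\sqrt\delta\big).
$$

Since $k\ge2$ and $\delta\le1$, it follows that $N^{-1}\le\bar h\le C\delta^{1/(2k+2)}$. Taking $\nu$ small in $\delta=\varepsilon^{1-\nu}$ proves (a). ∎

Theorems 1 and 2 establish all entries of the table in Section 1.

## 6. Example: the four-state element

In [1], the flow coefficients are integrals over the two halves of a cell. Each effort is expanded in three zero-form shape functions and then paired with the flow shape functions.

**The original shape functions.** In the appendix of [1], $X^p$ consists of the step functions on the two halves, and the zero-forms reproduce affine functions. Hence $\hat\zeta=\Pi^pz$ and

$$
\tfrac13-\|\hat\zeta\|^2=\tfrac1{48}\sum_ih_i^3\ge\frac1{48N^2}.
$$

By (10), the order is at most two on all meshes, already for the linear line.

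**Shape functions of order six.** For $k=2$, the rule $Q_\theta$ has nodes $(-\theta\pm\sqrt6)/\sqrt{15}$ and weights $1\pm\theta/\sqrt6$. On $[-1,1]$, the charge $q$ therefore jumps at $-\theta/\sqrt6$ and the flux $p$ at $\theta/\sqrt6$.

This element is an instance of the construction in [1]. Functions in either space are determined by their integrals over the two halves, which fixes the one-form shape functions. For each end point $l=\pm1$, choose a zero-form $\omega_l^q$ that equals $1$ at $l$ and vanishes at $0$ and $-l$. Let $f_l\in X^p$ have the same two integrals as $(\omega_l^q)'$. By adding a smooth function supported away from $-1,0,1$, arrange that

$$
\Pi^q\omega_l^q=\omega_l^q(-1)+Kf_l.
$$

Set $\omega_0^q=1-\omega_{-1}^q-\omega_1^q$, and treat the other effort with $\hat K$. The flow and effort relations of [1] then reduce to (2). With the signs (6), a change of shape functions alone raises the order to six.

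## 7. Conclusions

For regular elements that inherit the Dirac structure and match the Hamiltonian, $2k$ states give order $2k+2$ over the admissible Hamiltonians, and no higher order. The two states added by the fictitious point of [1] raise the optimum from four to six. This gain requires direct feedthrough. The limit of six is caused by the nonlinearity, since it disappears for the linear line.

The results compare elements of a fixed size. They do not claim the smallest error for a given total number of states, and the elements in Theorem 1(b) become stiff under refinement. Position dependent densities and solutions with shocks are not covered. It remains open whether Theorem 2(a) holds with $\eta=0$ or without regularity.

## References

1. B.C. van Huijgevoort, S. Weiland, H.J. Zwart, "Structure preserving discretization of 1D nonlinear port-Hamiltonian distributed parameter systems," arXiv:2104.10952, 2021.
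2. G. Golo, V. Talasila, A. van der Schaft, B. Maschke, "Hamiltonian discretization of boundary control systems," *Automatica* 40, 2004.
3. R. Moulla, L. Lefèvre, B. Maschke, "Pseudo-spectral methods for the spatial symplectic reduction of open systems of conservation laws," *J. Comput. Phys.* 231, 2012.
4. E. Hairer, C. Lubich, G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.
5. X. Liu, D. Zhang, X. Meng, B. Wu, "Superconvergence of local discontinuous Galerkin methods with generalized alternating fluxes for 1D linear convection-diffusion equations," arXiv:1912.08732, 2019.
6. M. Ainsworth, H.A. Wajid, "Optimally blended spectral-finite element scheme for wave propagation and nonstandard reduced integration," *SIAM J. Numer. Anal.* 48, 2010.
7. M. Ainsworth, G. Fu, "Dispersive behavior of an energy-conserving discontinuous Galerkin method for the one-way wave equation," arXiv:1806.04306, 2018.
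8. E. Hairer, "Highest possible order of algebraically stable diagonally implicit Runge–Kutta methods," *BIT* 20, 254–256, 1980.
9. S.A. Chin, "A fundamental theorem on the structure of symplectic integrators," arXiv:math-ph/0511051, 2005.
10. J.-P. Allouche, J. Shallit, "The ubiquitous Prouhet–Thue–Morse sequence," in *Sequences and Their Applications*, Springer, 1999.
11. E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

## Appendix A. Proof of Proposition 2

On each block, add to $f^r$ a spatially constant term of size $O(L^r)$ so that the result $f$ satisfies $\int_Bf=\int_B\partial_tx$. On that block put $\tilde e=e(t,a)-(\hat Kf_q,Kf_p)$. Then $\tilde e=e^r+O(L^{r+1})$. Since all block integrals are exact, we have on $Z$

$$
\tilde e+\mathcal Kf=u,\qquad f=\partial_tg(\tilde e)+O(L^r).
$$

Let $e_N=\mathcal H'(x_N)$, $\xi=e_N-\tilde e$ and $\sigma=\dot x_N-f$. These functions vanish near $t=0$. By (4), $\xi=-\mathcal K\sigma$, so $\langle\partial_t^j\xi,\partial_t^j\sigma\rangle=0$ for every $j$.

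As long as $\|\xi\|_\infty+\|\dot\xi\|_\infty\le1$, the chain rule gives, pointwise,

$$
\partial_t^j\sigma=g'(e_N)\,\partial_t^{j+1}\xi+O\Big(L^r+\sum_{i\le j}|\partial_t^i\xi|\Big),\qquad j=0,1,2. \tag{18}
$$

The diagonal matrix $g'(e_N)$ is then bounded and uniformly positive, and its time derivative is bounded. Hence

$$
\mathcal E=\sum_{j=0}^2\langle\partial_t^j\xi,\ g'(e_N)\partial_t^j\xi\rangle
$$

satisfies $\dot{\mathcal E}\le C(\mathcal E+L^{2r})$. Gronwall's inequality gives $\mathcal E\le CL^{2r}$, and (18) gives $\|\sigma\|+\|\dot\sigma\|\le CL^r$.

Since $\mathcal K$ is bounded from $L^2$ to $L^\infty$, it follows that $\|\xi\|_\infty+\|\dot\xi\|_\infty\le CL^r$. For small $L$ the assumed bound therefore persists up to time $T$. Finally, $y_N-y=\int_Z\sigma=O(L^r)$. ∎

## Appendix B. Proof of Proposition 4

A *pulse* is a solution of the linear line of the form

$$
\alpha=(1,1)f(t-z)\qquad\text{or}\qquad\alpha=(-1,1)f(t+z-1),\qquad f\in C_c^\infty(0,8).
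$$

Let $u_\alpha$ be its input, and let $\alpha_N$ solve $\alpha_N+\mathcal K\dot\alpha_N=u_\alpha$ from rest. The map $\alpha\mapsto\alpha_N$ is linear and commutes with $\partial_t$. Products of vector functions are taken componentwise.

**Step 1: uniform bounds.** If $x+\mathcal K\dot x=b$, with both functions zero near $t=0$, then $\langle x-b,\dot x\rangle=0$. Hence $\|x(t)-b(t)\|\le\int_0^t\|\dot b\|$. The same estimate holds for time derivatives, and $\|x\|_\infty\le\|b\|_\infty+C\|\dot x\|$. Thus, if each time derivative of $b$ is uniformly bounded in $L^\infty$, so is each time derivative of $x$.

**Step 2: expansion in the amplitude.** For the quartic line and small $|A|$, the equation

$$
\xi=Af\Big(t-\frac{z}{1+3\xi^2}\Big)
$$

defines a smooth solution of $\xi_t+(\xi+\xi^3)_z=0$. Thus $x^A=(\xi,\xi)$ solves (1), belongs to $\mathcal S(m,R)$ and vanishes at time $T$. Its derivative at $A=0$ is the right-moving pulse $\alpha$. For left-moving pulses, use $(-1,1)\xi(t,1-z)$.

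Let $u_j$ be the Taylor coefficients in $A$ of the input $u^A$. Solve recursively, from rest,

$$
x_j+\mathcal K\dot x_j=u_j-\Pi\sum_{\substack{a+b+c=j\\a,b,c\ge1}}x_ax_bx_c .
$$

Then $x_1=\alpha_N$, and Step 1 bounds each $x_j$ and its time derivatives. For fixed $M$, the function $\tilde x=\sum_{j\le M}A^jx_j$ satisfies

$$
\Pi\mathcal H'(\tilde x)+\mathcal K\dot{\tilde x}=u^A+\rho,\qquad \rho,\dot\rho=O(|A|^{M+1}).
$$

Let $x_N^A$ be the solution of (4) and put $d=x_N^A-\tilde x$. The standard relative energy satisfies

$$
\mathcal E:=H(x_N^A)-H(\tilde x)-\langle\mathcal H'(\tilde x),d\rangle\ge\tfrac12\|d\|^2+\tfrac1{12}\|d^2\|^2.
$$

Skew-adjointness of $\mathcal K$ gives

$$
\frac d{dt}\big(\mathcal E+\langle\rho,d\rangle\big)=\langle\dot\rho,d\rangle+\langle3\tilde xd^2+d^3,\dot{\tilde x}\rangle\le C(\mathcal E+|A|^{2M+2}).
$$

By Young's and Gronwall's inequalities, $\|x_N^A-\tilde x\|\le C|A|^{M+1}$, uniformly over all $\Lambda$-regular models.

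By (4), $\int_Z(x_N^A-x^A)=O(\varepsilon)$. The power balances and $x^A(T)=0$ give $H(x_N^A(T))=O(\varepsilon)$, so $\|x_N^A(T)\|=O(\sqrt\varepsilon)$.

If a polynomial of degree $M$ is bounded by $C(b+|A|^{M+1})$ on a fixed interval around zero, with $b$ small, then its $j$th coefficient is $O(b^{1-j/(M+1)})$. This follows by interpolation on $|A|\le b^{1/(M+1)}$. Choose $M\ge3$ with $3/(M+1)\le\nu$, and let $x_3^\infty$ be the third Taylor coefficient of $x^A$. Then

$$
\int_Z(\alpha_N-\alpha)=O(\delta),\qquad\int_Z(x_3-x_3^\infty)=O(\delta),\qquad\|\alpha_N(T)\|+\|x_3(T)\|=O(\sqrt\delta). \tag{19}
$$

For the linear line, the first estimate holds directly with $\delta=\varepsilon$, and it is the only one needed.

**Step 3: products of pulses.** Let $\alpha,\beta$ be pulses. Applying (19) to $\dot\alpha$ shows that the output of $\alpha_N$ is correct up to $O(\delta)$. Moreover,

$$
\frac d{dt}\langle\alpha_N,\beta_N\rangle=\langle u_\alpha,\dot\beta_N\rangle+\langle u_\beta,\dot\alpha_N\rangle,
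$$

and the same identity holds for $\alpha,\beta$. The inputs are constant in space, so at every time

$$
\langle\alpha_N,\beta_N\rangle=\langle\alpha,\beta\rangle+O(\delta). \tag{20}
$$

For the quartic line, the equation for $x_3$ similarly gives

$$
\frac d{dt}\langle x_3,\beta_N\rangle+\langle\alpha_N^3,\dot\beta_N\rangle=\langle u_3,\dot\beta_N\rangle+\langle u_\beta,\dot x_3\rangle.
$$

Integrate over $[0,T]$, move the time derivatives on the right onto the inputs, and compare with the same identity for the exact line. By (19),

$$
\int_0^T\langle\alpha_N^3,\dot\beta_N\rangle\,dt=\int_0^T\langle\alpha^3,\dot\beta\rangle\,dt+O(\delta). \tag{21}
$$

**Step 4: proof of (10).** Let the profile of $\alpha$ be a polynomial of degree at most $n$ on $[1,3]$, and let $t\in[2,3]$. Then $\alpha(t)=(\pm\varphi,\varphi)$ on $Z$ for a polynomial $\varphi$, and every polynomial arises in this way.

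The components of $\alpha_N$ satisfy the linear form of (2) on $Z$, with left boundary values that are correct up to $O(\delta)$. So do their time derivatives. Substituting these equations into each other $n+1$ times gives

$$
\alpha_N(t)=(\pm w(\varphi),v(\varphi))+\mathcal L^{n+1}\rho+O(\delta),\qquad\rho=\partial_t^{n+1}\alpha_N(t), \tag{22}
$$

where $\mathcal L(p,q)=-(\hat Kq,Kp)$.

Since $\partial_t^{n+1}\alpha(t)=0$ on $Z$, (20) gives $\|\rho\|^2=O(\delta)$ and $\langle\rho,\beta_N(t)\rangle=O(\delta)$ for every fixed pulse $\beta$. Using (22) for $\beta$, we find that the inner product of $\rho$ with $(\pm w(\psi),v(\psi))$ is $O(\delta)$ for every fixed polynomial $\psi$.

The adjoint $\mathcal L^*$ maps such vectors to linear combinations of such vectors, with bounded coefficients. This follows from

$$
K^*v(\psi')=\textstyle\int_Zv(\psi')+\psi(0)-w(\psi)
$$

and its counterpart for $\hat K^*$. Hence all terms containing $\rho$ are $O(\delta)$ when (22) is inserted in (20). Therefore

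$$
\langle v(\varphi),v(\psi)\rangle\pm\langle w(\varphi),w(\psi)\rangle=(1\pm1)\int_Z\varphi\psi+O(\delta),
$$

which is (10).

**Step 5: proof of (11).** Choose $\chi\in C_c^\infty(0,4)$ with $\chi=1$ on $[1,3]$. Let $\alpha^{[j]}$ be the right-moving pulse with profile

$$
f_j(\tau)=\chi(\tau)\tau^j-\chi(\tau-4)(\tau-4)^j.
$$

Each profile has mean zero, so each $\alpha^{[j]}$ is the time derivative of a pulse. Also, $f_1f_j=f_0f_{j+1}$. Polarizing (21) in $\alpha$ and expanding the square gives

$$
\int_0^T\big\|\alpha_N^{[1]}\alpha_N^{[j]}-\alpha_N^{[0]}\alpha_N^{[j+1]}\big\|^2dt=O(\delta).
$$

For fixed $n$, there is thus a time $t\in[2,3]$ at which the integrands for all $j<n$ are $O(\delta)$. Step 1 and (22) then give

$$
\big\|(t-\zeta)\,v((t-z)^j)-v((t-z)^{j+1})\big\|=O(\sqrt\delta)\qquad(j<n).
$$

By induction, $\|v((t-z)^j)-(t-\zeta)^j\|=O(\sqrt\delta)$ for $j\le n$. The same argument applies to $w$ and $\hat\zeta$. Linearity yields (11). ∎
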